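# Aggregate versus Disaggregate Inexact Oracles for Nonconvex and Nonsmooth Composite Optimization: Tight Deterministic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $f+h$, where $f$ is convex, $M$-Lipschitz and evaluated with error $\delta$. The term $h$ is evaluated exactly and is $\rho$-weakly convex, with upper curvature $L\ge\rho$ and nonsmoothness constant $K$. A method may use the oracle data of the two terms separately (the disaggregate strategy) or use only their sum. We determine what this choice costs for deterministic methods in unrestricted dimension. Let $\Delta$ be the initial gap, and let $\epsilon^2$ lie between suitable constant multiples of $\rho\delta$ and $\rho\Delta$. With separate data, finding an $\epsilon$-stationary point takes $\Theta(\sqrt{L\rho}\,\Delta/\epsilon^2+\rho\Delta(K^2+M^2)/\epsilon^4)$ oracle calls. With summed data, the complexity has the additional term $\rho\Delta M\sqrt{L\delta}/\epsilon^4$. Disaggregation thus saves at most a constant factor for exact oracles, and up to a factor of order $(L/\rho)^{1/4}$ for inexact ones. We also prove the convex analogue.

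**Keywords:** nonconvex and nonsmooth; inexact oracles; disaggregate strategy; oracle complexity; lower bounds

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^N}\ \psi(x):=f(x)+h(x),\tag{1}$$

where $f$ is convex and available through an inexact oracle, while $h$ is evaluated exactly but may be nonconvex. Both terms may be nonsmooth.

Wang, Pang, Wu and Zhang [1] solve (1) by a bundle method that combines noise management [2] with convexification [3]. They keep one cutting-plane model for each term, and suggest that this disaggregate strategy may give a better model. It also uses more information, since it needs the two subgradients and not only their sum. We ask: *is this information worth anything, or can a sufficiently good method do equally well with the sum?*

Disaggregate models have a long history in decomposition [4–6]. The comparisons known to us concern particular algorithms. For exact oracles and convex problems the question has a known answer, because Lan's method [7] attains the optimal number of calls using only subgradients of the sum. Separate access can save evaluations of one term [8], but it does not change the order of the total.

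For inexact oracles, Devolder, Glineur and Nesterov [9,10] showed that acceleration forces errors to accumulate. Applied to the sum in a convex problem with initial distance $R$, their intermediate method pays an extra $L\delta R^2/\epsilon^2$ calls. Their oracle model does not record that the error belongs to a Lipschitz summand.

For Lipschitz weakly convex functions, rates of order $\epsilon^{-4}$ are known for subgradient and bundle methods [11–13]. Li and Pan [14] proved matching lower bounds; see also [15]. Smooth lower bounds are given in [16,17]. All these lower bounds use exact oracles.

Our results concern deterministic methods that know the constants in Assumption 1 below, with no restriction on the dimension. In the nonconvex case we suppose $4000\rho\delta\le\epsilon^2\le c_0\rho\Delta$, where $c_0>0$ is an absolute constant. The contributions are these.

- We determine both complexities up to absolute constants:
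$$T_{\rm dis}\asymp\frac{\rho\Delta}{\epsilon^2}\left(\sqrt{\frac L\rho}+\frac{K^2+M^2}{\epsilon^2}\right),\qquad T_{\rm agg}\asymp T_{\rm dis}+\frac{\rho\Delta\,M\sqrt{L\delta}}{\epsilon^4}.\tag{2}$$
- The ratio $T_{\rm agg}/T_{\rm dis}$ is bounded when $\delta=0$, and its largest value has order $(L/\rho)^{1/4}$. To our knowledge, this is the first proof that disaggregation improves polynomially on every deterministic method that uses only the sum.
- For convex $h$ and objective accuracy $\epsilon$, with $\delta/c_0\le\epsilon\le c_0LR^2$, the optimal extra term for summed data is $M\sqrt{L\delta}\,R^2/\epsilon^2$. This improves on the term obtained from [10] when $M^2\ll L\delta$.
- The main new tool is a smooth convex function whose gradient cancels the informative part of an inexact subgradient of $f$.

Section 2 describes the problem class and the oracles. Section 3 gives the algorithm, and Section 4 proves the upper bounds. Section 5 constructs the worst-case problems, and Section 6 concludes.

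## 2. Preliminaries

### 2.1. Problem Class

A function $h$ is *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex. We then write $\partial h(x)=\partial(h+\frac\rho2\|\cdot\|^2)(x)-\rho x$.

**Assumption 1.** The constants $M,K\ge0$, $L\ge\rho>0$ and $\Delta>0$ satisfy the following.

(a) The function $f$ is convex and $M$-Lipschitz on $\mathbb R^N$.

(b) The function $h$ is finite and $\rho$-weakly convex, and for all $x,u$ and $g\in\partial h(x)$,
$$h(u)\le h(x)+\langle g,u-x\rangle+\tfrac L2\|u-x\|^2+K\|u-x\|.$$

(c) $\psi(0)-\inf\psi\le\Delta$.

On a compact convex set, every lower-$C^2$ function satisfies (b) for some constants. We impose the condition globally.

For a center $c$, define the convexified function and the residual by
$$\Psi_c=\psi+\rho\|\cdot-c\|^2,\qquad c^*=\arg\min\Psi_c,\qquad {\rm res}(c)=2\rho\|c-c^*\|.$$
Then $2\rho(c-c^*)\in\partial\psi(c^*)$. As in [11], we call $c$ *$\epsilon$-stationary* if ${\rm res}(c)\le\epsilon$.

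### 2.2. Inexact Information and the Two Oracles

As in [1], the data $(\hat f,g_f)$ computed at $x$ satisfy
$$\hat f\ge f(x)-\theta_1,\qquad f(\cdot)\ge\hat f+\langle g_f,\cdot-x\rangle-\theta_2,\qquad \delta:=\theta_1+\theta_2\ge0.$$
Hence $\hat f-f(x)\in[-\theta_1,\theta_2]$, and $g_f$ belongs to
$$\partial_\delta f(x)=\{g: f(\cdot)\ge f(x)+\langle g,\cdot-x\rangle-\delta\}.$$
In particular $\|g_f\|\le M$. Conversely, every $g_f\in\partial_\delta f(x)$ is admissible together with $\hat f=f(x)-\theta_1$.

**Definition 1.** Let $g_h\in\partial h(x)$. The *disaggregate oracle* returns $(\hat f,g_f,h(x),g_h)$. The *aggregate oracle* returns $(\hat f+h(x),\,g_f+g_h)$.

We denote by $T_{\rm dis}$ and $T_{\rm agg}$ the least numbers of calls with which a deterministic method outputs an $\epsilon$-stationary point, for every dimension, every pair satisfying Assumption 1, and all admissible answers.

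Clearly $T_{\rm dis}\le T_{\rm agg}$. The convergence theorems of [1] give conclusions of the form $\Psi_c(c)\le\min\Psi_c+\delta$, which imply ${\rm res}(c)\le\sqrt{8\rho\delta}$. Our range of $\epsilon$ reaches this level up to a constant.

Replacing $\psi$ by $(\rho/\epsilon^2)\psi(\epsilon\,\cdot/\rho)$ reduces the problem to $\rho=\epsilon=1$. The other constants change as follows:
$$(M,K,L,\delta,\Delta)\mapsto(M/\epsilon,\ K/\epsilon,\ L/\rho,\ \rho\delta/\epsilon^2,\ \rho\Delta/\epsilon^2).\tag{3}$$

## 3. Algorithm

In Sections 3 and 4 we assume $\rho=\epsilon=1$ and $\delta\le\kappa:=1/4000$. For a center $c$, put $\phi=h+\|\cdot-c\|^2$, $\Psi=f+\phi$ and $P=K+2M$. The function $\phi$ is convex and satisfies the inequality in Assumption 1(b) with $3L$ in place of $L$.

We first describe a routine ${\rm Cut}(y)$, a regularized form of Nesterov's accelerated scheme [18]. Given $\tau>0$ and an integer $n\ge1$, set
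$$a_j=\frac{4j\tau}{n(n+1)},\qquad A_j=\sum_{i\le j}a_i,$$
so that $A_n=2\tau$. Starting from $x_0=z_0=y$, compute for $j=1,\dots,n$
$$y_j=\frac{A_{j-1}x_{j-1}+a_jz_{j-1}}{A_j},\qquad g_j=g_f(\xi_j)+g_h(y_j)+2(y_j-c),$$
$$z_j=y-\frac{\sum_{i\le j}a_ig_i}{1+A_j/A_n},\qquad x_j=\frac{A_{j-1}x_{j-1}+a_jz_j}{A_j}.$$
The routine returns $x_n$ and $G=\sum_ja_jg_j/A_n$.

With the disaggregate oracle we take $\xi_j=z_{j-1}$ and set $\chi=0$. Linearizing the two terms at different points is in the spirit of [8]. With the aggregate oracle we take $\xi_j=y_j$ and set $\chi=1$.

**Algorithm 1 (Two-level method for either oracle)**

**Step 0 (Parameters).** If $\chi=0$, set $q=\tau=1$. If $\chi=1$, set
$$q=\min\{\kappa/\delta,\ 1+M^2\},\qquad \tau=\frac{\kappa}{q(1+M^2)},$$
where $\kappa/0=\infty$. Put $J=\lceil16/(\tau q)\rceil$, $n=\lceil\sqrt{48L\tau}+200P^2\tau q\rceil$, $q_l=\min\{q,(l+1)/2\}$ and $c=0$.

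**Step 1 (Convexified subproblem).** Set $v_0=w_0=c$. For $l=1,\dots,J$ compute
$$(v_l,G_l)={\rm Cut}\Big(\frac{(q_l-1)v_{l-1}+w_{l-1}}{q_l}\Big),\qquad w_l=w_{l-1}-\tau q_lG_l.$$

**Step 2 (Candidate).** Set $c^+=\sum_l\lambda_lv_l/\sum_l\lambda_l$, where $\lambda_l=q_l^2-q_{l+1}(q_{l+1}-1)$ for $l<J$ and $\lambda_J=q_J^2$.

**Step 3 (Descent test).** If the oracle value of $\psi$ at $c^+$ is at least $1/32$ below its value at $c$, set $c=c^+$ and return to Step 1. Otherwise output $c$.

**Remark 1.** Capping the momentum at $q$ is the idea of the intermediate gradient method [10]. We apply it to whole runs of Cut. Within one run the error $\delta$ is paid only once, as the next lemma shows.

**Lemma 1.** *If $n^2\ge48L\tau$, the output of ${\rm Cut}(y)$ satisfies, for all $u$,*
$$\Psi(u)\ge\Psi(x_n)+\langle G,u-y\rangle+\frac\tau2\|G\|^2-e,\qquad e:=\delta+\frac{4P^2\tau}n+36\chi M^2\tau.\tag{4}$$

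**Proof.** Translate so that $y=0$. Let $\ell_j^\phi$ be the linearization of $\phi$ at $y_j$, and let
$$\ell_j^f=f(\xi_j)+\langle g_f(\xi_j),\cdot-\xi_j\rangle,\qquad \ell_j=\ell_j^\phi+\ell_j^f\le\Psi+\delta.$$
The point $z_j$ minimizes the $1$-strongly convex function
$$\Gamma_j(u)=\tfrac12\|u\|^2+\sum_{i\le j}a_i\Big(\ell_i(u)+\frac{\|u\|^2}{2A_n}\Big).$$
With $s_j=\|z_j-z_{j-1}\|$, this gives
$$\Gamma_j(z_j)\ge\Gamma_{j-1}(z_{j-1})+\tfrac12s_j^2+a_j\ell_j(z_j)+\frac{a_j\|z_j\|^2}{2A_n}.$$

We have $\|x_j-y_j\|=a_js_j/A_j$ and $a_j^2/A_j\le8\tau/n^2\le1/(6L)$. The convexity of $\phi$ and its upper estimate therefore yield
$$A_j\phi(x_j)\le A_{j-1}\phi(x_{j-1})+a_j\ell_j^\phi(z_j)+\tfrac14s_j^2+Ka_js_j.$$
The Lipschitz property of $f$ gives
$$\ell_j^f(z_j)\ge f(z_j)-2M\|z_j-\xi_j\|,\qquad \|z_j-\xi_j\|\le s_j+\chi(\|z_j\|+\|x_j\|).$$

Put $D^2=\sum_ja_j\|z_j\|^2/A_n$. Since $x_j=\sum_{i\le j}a_iz_i/A_j$, the Cauchy–Schwarz inequality gives $\|x_j\|\le D\sqrt{A_n/A_j}$. As $\sum_ja_j/\sqrt{A_j}\le2\sqrt{A_n}$, we get
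$$\sum_ja_j(\|z_j\|+\|x_j\|)\le3A_nD.$$
Summing these estimates and using $\sum_ja_jf(z_j)\ge A_nf(x_n)$, we obtain
$$\begin{aligned}\Gamma_n(z_n)&\ge A_n\Psi(x_n)+\sum_j\big(\tfrac14s_j^2-Pa_js_j\big)+\tfrac12D^2-6\chi MA_nD\\&\ge A_n\Psi(x_n)-P^2a_nA_n-18\chi M^2A_n^2.\end{aligned}$$

Finally, let $\bar\ell=\sum_ja_j\ell_j/A_n$. Then $\Gamma_n=A_n\bar\ell+\|\cdot\|^2$, so $\Gamma_n(z_n)/A_n=\bar\ell(0)-\frac\tau2\|G\|^2$. Combining this with $\Psi(u)+\delta\ge\bar\ell(0)+\langle G,u\rangle$ proves (4). □

## 4. Convergence Theory

**Lemma 2.** *For all $u$, the candidate satisfies $\Psi(c^+)\le\Psi(u)+\frac18\|u-c\|^2+\frac1{32}$.*

**Proof.** Put $D_l=\Psi(v_l)-\Psi(u)$. For the $l$-th run of Cut, add inequality (4) at $v_{l-1}$ with weight $q_l(q_l-1)$ and at $u$ with weight $q_l$. The result is
$$q_l^2D_l-q_l(q_l-1)D_{l-1}\le\frac{\|w_{l-1}-u\|^2-\|w_l-u\|^2}{2\tau}+q_l^2e.$$
Since $q_1=1$ and $q_{l+1}\le q_l+\frac12$, we have $\lambda_l\ge0$ and $\sum_l\lambda_l=\sum_lq_l$. Moreover $\tau q^2\le1$, so $q\le J$. Hence $q_l\ge ql/(2J)$ and $\sum_lq_l\ge qJ/4$.

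Summation and convexity give
$$\Psi(c^+)-\Psi(u)\le\frac{2\|u-c\|^2}{\tau qJ}+qe.$$
By Step 0, $\tau qJ\ge16$ and $qe\le\kappa+\frac1{50}+36\kappa<\frac1{32}$. □

**Theorem 1.** *Let Assumption 1 hold and let $4000\rho\delta\le\epsilon^2\le\rho\Delta$. After the scaling (3), Algorithm 1 outputs an $\epsilon$-stationary point. With either oracle, its number of calls is at most an absolute constant times the corresponding expression in (2).*

**Proof.** Suppose ${\rm res}(c)>1$. The segment $[c,c^*]$ contains a point $u$ with $\|u-c\|=\frac12$. Strong convexity along this segment gives $\Psi(u)\le\Psi(c)-\frac18$. By Lemma 2,
$$\psi(c^+)\le\Psi(c^+)\le\psi(c)-\tfrac1{16}.$$
The errors of two oracle values differ by at most $\delta$, so the descent test is passed. The output is therefore $1$-stationary.

Each passed test lowers $\psi$ by at least $1/64$, so there are at most $64\Delta+1$ cycles. Each cycle uses at most $2nJ+2$ calls, and
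$$nJ=O\Big(\frac1{\tau q}+\sqrt{\frac L{\tau q^2}}+P^2\Big).$$
For $\chi=0$ this is $O(\sqrt L+P^2)$. For $\chi=1$ we have $1/(\tau q)=O(1+M^2)$ and $1/(\tau q^2)=O(1+M^2\delta)$, which gives $O(\sqrt L+P^2+M\sqrt{L\delta})$. Undoing (3) completes the proof. □

## 5. Worst-Case Results

The notation of this section is independent of that of Algorithm 1.

A *chain of length $T$* is a family of subspaces $V_1\subset\dots\subset V_T$ with the following property: at each point of $V_k$, $k<T$, some admissible oracle answer returns only vectors in $V_{k+1}$. The next lemma is the standard resisting-oracle argument [16,19].

**Lemma 3.** *Suppose that a pair $(f,h)$ on a Euclidean space $\mathcal E$ satisfies Assumption 1 and has a chain of length $T$, with ${\rm res}>\epsilon$ on $V_T$. Then the complexity for that oracle is at least $T$.*

**Proof.** Consider a method with $T-1$ calls in dimension $N=\dim\mathcal E+T$. Denote its queries and its output by $\xi^1,\dots,\xi^T$. We construct a linear isometry $U:\mathcal E\to\mathbb R^N$, defined arbitrarily on $V_1$.

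Put $V_{T+1}=\mathcal E$. When $\xi^k$ is produced, extend $U$ to $V_{k+1}$ so that the image of $V_{k+1}\cap V_k^\perp$ is orthogonal to $\xi^1,\dots,\xi^k$. Then $U^*\xi^k$ lies in $V_k$ and is already determined. For $k<T$, return the answer prescribed by the chain at $U^*\xi^k$, with its vectors mapped by $U$.

These answers are admissible for $(f\circ U^*,h\circ U^*)$, which satisfies Assumption 1. Its residual at $\xi^T$ equals ${\rm res}(U^*\xi^T)>\epsilon$. □

### 5.1. Three Test Problems

Let $H(0)=0$ and $H'(t)=\min\{1,\max\{0,t\}\}$. Define
$$\bar H(t)=H(t)+H(-t),\qquad\alpha(t)=H(t)-H(t-1),\qquad E(t)=\int_0^t\alpha(1+\alpha').$$
Then $\alpha=E'=0$ on $(-\infty,0]$ and $\alpha=E'=1$ on $[2,\infty)$. Also $\alpha,\alpha'\in[0,1]$, $E'\in[0,2]$ and $(H')^2\le2H$. The derivative $\alpha'$ is $1$-Lipschitz, and $E'$ is $3$-Lipschitz.

Fix positive integers $S,n,b$ and put $m=nb$. Fix real numbers $a\ge1$ and $\omega\in[1,m]$. The variables are $z\in\mathbb R^S$ and the *stages* $x_s\in\mathbb R^m$, $s=1,\dots,S$. The indices $(s,i)$ of $x$ are ordered lexicographically.

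We use the squared norm $\|x\|^2+m\|z\|^2$. A subgradient with partial entries $(g^x,g^z)$ then has squared norm $\|g^x\|^2+\|g^z\|^2/m$.

**The nonconvex term.** Define
$$\Pi(u)=\max\Big\{\langle p,u\rangle-\tfrac\omega2\|p\|^2:\ p\in\mathbb R^m_+,\ \textstyle\sum_ip_i\le1\Big\}.$$
Its gradient is the maximizer $p$, and is $(1/\omega)$-Lipschitz. We have $p_i=0$ if $u_i\le0$, and $p=u_+/\omega$ if $\sum_ip_i<1$.

Put $X=x/a$, $Z=z/a$, $\gamma_0=1$, $\gamma_{S+1}=0$, and
$$\gamma_s=\frac1m\sum_i\alpha(X_{s,i}),\qquad u_s=24\gamma_{s+1}\mathbf 1-X_s,$$
$$W=na\sum_{s=1}^S\Big[2\bar H(Z_s-10\gamma_{s-1})+\Pi(u_s)-44\gamma_s\Big].$$
Averaged progress functions such as $\gamma_s$, with a compensating negative multiple, are also used in [14]. With $p_s=\nabla\Pi(u_s)$, differentiation gives
$$\frac{\partial W}{\partial z_s}=2n\bar H'(Z_s-10\gamma_{s-1}),\qquad\frac{\partial W}{\partial x_{s,i}}=-n\Big(p_{s,i}+\frac{\beta_s}m\alpha'(X_{s,i})\Big),\quad\beta_s\in[0,64].\tag{5}$$

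**The nonsmooth term.** For $r=1,\dots,n$, define the *class* $I_r=\{(s,i):i\equiv r\bmod n\}$. Let $F=\sum_r(F_r+B_r)$, where
$$F_r=\max\Big\{0,\max_{(s,i)\in I_r,\ s'\ge s}(z_{s'}-x_{s,i})\Big\},\qquad B_r=2\max\Big\{0,\max_{(s,i)\in I_r}(-x_{s,i})\Big\}.$$

**The masking term.** Put $d_{s,i}=x_{s,i-n}-x_{s,i}$ for $i>n$, and $d_{s,i}=0$ for $i\le n$. Let
$$\sigma_r=\sum_{(s,i)\in I_r}H\big(\alpha(d_{s,i})-x_{s,i}\big),$$
$$Q=2n^2\sum_{s}\sum_{i<m}(x_{s,i}-x_{s,i+1})^2-\sum_{s,i}E(d_{s,i})+\sum_rH(\sigma_r-1).$$

**Problem 1.** Take $\omega=1$, $b\ge4$, $f=F$ and $h=W+Q$. The oracle is aggregate, with error $8n$.

**Problem 2.** Take $n=a=1$ and $\omega=m=b$. Let $(f,h)=(F,W)$ or $(f,h)=(0,F+W)$. The oracle is disaggregate and exact.

**Problem 3.** Take $n=b=a=\omega=1$ and an integer $J\ge1$. Put $v_{s,0}=z_s$ and $v_{s,J}=x_{s,1}$. Add variables $v_{s,1},\dots,v_{s,J-1}$, each with weight $1/J$ in the squared norm. Let $f=0$ and
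$$h=W+\frac1J\sum_s\sum_{j=1}^JH\big(J(v_{s,j-1}-v_{s,j})\big).$$
The oracle is disaggregate and exact.

**Lemma 4.** *Put $\rho_0=2000/(ab)$.*

(i) *$W$ is $\rho_0$-weakly convex, and $\nabla W$ is $\rho_0m/(2\omega)$-Lipschitz.*

(ii) *$F$ is convex and $4\sqrt n$-Lipschitz.*

(iii) *$Q$ is convex and nonnegative, and $\nabla Q$ is $80n^2$-Lipschitz. Adding the same positive number to all entries of one stage does not increase $Q$.*

(iv) *In Problem 3, $h-W$ is convex with a $4J^2$-Lipschitz gradient.*

(v) *In all three problems, $\psi(0)-\inf\psi\le64naS$.*

**Proof.** (i) Write $\bar H$ and $\Pi$ as maxima of affine functions. Then $W$ is a maximum of functions of the form (affine) $-\,na\sum_s\beta_s\gamma_s$ with $\beta_s\in[0,64]$. Each of these is $64/(ab)$-weakly convex.

As functions of $(X,Z)$, the vectors $(Z_s-10\gamma_{s-1})_s$ and $(u_s)_s$ have Lipschitz constants $11/\sqrt m$ and $25$. By the chain rule, $\nabla W$ has Lipschitz constant at most
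$$\frac na\Big(\frac{242}m+\frac{625}\omega+\frac{64}m\Big)\le\frac{1000n}{a\omega}.$$

(ii) A subgradient of $F$ has norm at most $3$ on each class. Its $z$-entries are nonnegative, with sum at most $n$. Its squared norm is thus at most $9n+n^2/m\le10n$.

(iii) By Cauchy–Schwarz, the quadratic part of $Q$ exceeds $2\sum d_{s,i}^2$ by a nonnegative quadratic form. Since $E(t)\le\frac32t^2$, we get $Q\ge0$.

Apply $H(t)=\max_{0\le p\le1}(pt-p^2/2)$ to the inner and outer occurrences of $H$. This writes $Q$ as that quadratic form plus a maximum of functions
$$\sum_{s,i}\big[2d_{s,i}^2-E(d_{s,i})+c_{s,i}\,\alpha(d_{s,i})\big]+\text{(affine)},\qquad c_{s,i}\in[0,1].$$
Each bracket has second derivative at least $4-3-1=0$ in $d_{s,i}$. Hence $Q$ is convex.

The first two parts of $Q$ have gradients with Lipschitz constants $16n^2$ and $12$. The summands of the third part depend on disjoint classes, so it suffices to treat one of them. Along a line of unit speed, the vector $y=\alpha(d)-x$ satisfies $\|y'\|\le3$ and $\|y''\|_1\le4$ almost everywhere. Hence $|\sigma_r''|\le13$ and $(\sigma_r')^2\le18\sigma_r$. As $H''(\sigma_r-1)=0$ for $\sigma_r>2$, the second derivative of $H(\sigma_r-1)$ is bounded in absolute value by $36+13$. The total is at most $80n^2$.

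Raising a whole stage leaves all differences unchanged and does not increase any $\sigma_r$.

(iv) The second derivative in a direction $\dot v$ lies between $0$ and $4J\sum\dot v_{s,j}^2\le4J^2\|\dot v\|^2$.

(v) The function $\psi-W$ is nonnegative and vanishes at $0$. Also $W(0)\le20na$ and $W\ge-44naS$. □

### 5.2. The Effect of Noise on the Available Information

In Problem 1, a subgradient of $F$ can disclose one new coordinate in each of the $n$ classes. If a class contains a small known coordinate, the inexact oracle can point to that coordinate instead. Otherwise it may have to point to a new one, but then $\nabla Q$ has the opposite entry there. The next lemma shows that the sum discloses only one coordinate.

**Lemma 5.** *Let $S\ge2$. Problems 1, 2 and 3 have chains of length at least $Snb/4$, $Sb/2$ and $SJ/2$, respectively, on which $x_S=0$.*

**Proof.** If $x$ vanishes from the index $(s,i)$ onward, then $\alpha'(X_{s,i})=0$ and $u_{s,i}=0$. By (5),
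$$\partial W/\partial x_{s,i}=0.\tag{6}$$

*Problem 1.* Let $z$ be arbitrary, and let $x$ vanish after the index $(s,i)$, where $n\le i\le m-n$. Call the later indices *hidden* and the others *known*. We claim that some $g\in\partial_{8n}F$ makes $g+\nabla Q$ vanish at all hidden indices, except possibly $(s,i+1)$.

Among the hidden indices, the quadratic part of $Q$ contributes only at $(s,i+1)$. Consider the rest of $Q$, and fix a class $I_r$. Its first hidden index $j$ lies in stage $s$, and $d_j$ equals the last known coordinate of the class. At its other hidden indices both $d$ and $x$ vanish, so the corresponding summands have zero gradient.

The only possible hidden entry in this class is therefore at $j$. It equals
$$\mu=E'(d_j)-H'(\sigma_r-1)\,\alpha(d_j)\big(1+\alpha'(d_j)\big)=\big(1-H'(\sigma_r-1)\big)E'(d_j)\in[0,2].$$

It suffices to find an $8$-subgradient of $F_r+B_r$ whose hidden part is $-\mu e_j$. Let $\nu=x_l$ be the smallest known coordinate of the class. In any affine piece of $F_r$, a hidden index can be replaced by $j$ or by $l$, since this does not increase the stage number.

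- **Case $\nu\ge2$.** All known summands of $\sigma_r$ vanish, and $d_j\ge2$. Thus $\sigma_r=\frac12$ and $\mu=1$. Take an active piece of $F_r$ and replace its hidden index, if any, by $j$. This gives an exact subgradient with hidden part $-te_j$, where $t\in\{0,1\}$. Since $B_r=0$, we also have $-(1-t)e_j\in\partial B_r$.

- **Case $-3<\nu<2$.** Take an active piece of $F_r$ and replace its hidden index, if any, by $l$. Its value drops by at most $2$, so its gradient is a $2$-subgradient with no hidden part. The inequality $B_r\ge-\mu x_j$ holds everywhere, while $B_r\le6$ and $x_j=0$ at the present point. Hence $-\mu e_j\in\partial_6B_r$.

- **Case $\nu\le-3$.** Now $\sigma_r\ge H(3)>2$, so $\mu=0$. No active piece of $F_r$ or $B_r$ involves a hidden index, and any exact subgradients will do.

Summing over $r$ proves the claim.

For each $(s,i)$ with $s<S$ and $n\le i\le m-n$, take the subspace on which $z$ is free and $x$ vanishes after $(s,i)$. By the claim and (6), these subspaces form a chain. Its length is $(S-1)(m-2n+1)\ge Sm/4$.

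*Problem 2.* Let $V_k$ be spanned by $z$ and the first $k$ coordinates of $x$, for $k\le(S-1)b$. In an active piece of $F_1$ or $B_1$, any hidden index can be replaced by the first hidden one. Together with (6), this gives the chain.

*Problem 3.* Order the variables $v_{s,j}$, $0\le j\le J$, lexicographically. Let $V_k$ be spanned by the first $k$ of them, for $k\le(S-1)J$. By (5), (6) and $H'(0)=0$, a partial derivative of $h$ vanishes whenever that variable, its predecessor and all later variables vanish. This gives the chain. □

### 5.3. Absence of Stationary Points on the Chains

**Lemma 6.** *In each of the three problems, with $\rho=\rho_0$, every point with $x_S=0$ has residual greater than $\epsilon_0:=n/(8\sqrt m)$.*

**Proof.** We first show that every $g\in\partial\psi$ at a point with $\gamma_S<\frac34$ satisfies $\|g\|\ge n/(7\sqrt m)$. Suppose that this fails.

Every subgradient of $\psi-W$ has its $z$-entries in $[0,n]$, and its $x$-entries have a nonpositive sum on each stage. By (5), the inequality $|Z_s-10\gamma_{s-1}|\ge1$ would give $|g^z_s|\ge n$. Likewise, $\sum_ip_{s,i}=1$ would give $\sum_ig^x_{s,i}\le-n$. Either would force $\|g\|\ge n/\sqrt m$. Hence, for all $s$,
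$$|Z_s-10\gamma_{s-1}|<1,\qquad p_s=(u_s)_+/\omega,\qquad\sum_i(u_{s,i})_+<\omega\le m.\tag{7}$$

If $\gamma_{s+1}\ge\frac14$, each index with $X_{s,i}<2$ has $u_{s,i}>4$. By (7) there are fewer than $m/4$ such indices, so $\gamma_s>\frac34$.

Let $t\ge1$ be the first stage with $\gamma_t<\frac34$. By the preceding implication, $\gamma_s<\frac14$ for all $s>t$. Thus
$$Z_t>6.5,\qquad Z_s<3.5\ \ (s\ge t+2),\qquad Z_s<11\ \ \text{for all }s.$$
Moreover, more than $m/4$ coordinates of $X_t$ are below $2$.

*Problem 3.* Here $z_t-x_{t,1}>4.5$, so $J(v_{t,j-1}-v_{t,j})>1$ for some $j$. The direction that raises $v_{t,j},\dots,v_{t,J}$ at unit rate has norm at most $\sqrt2$. The derivative of $\psi$ in this direction is at most $-1$, a contradiction.

*Problems 1 and 2.* More than $n/4$ classes contain a coordinate of $X_t$ below $2$, and each such class has $F_r>4.5a$. Write the total $x$-part that these $F_r$ contribute to $g$ as $-\pi$. Then $\pi\ge0$, and its total mass is the number of these classes.

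If $\pi_{s,i}>0$, then $Z_{s'}-X_{s,i}>4.5$ for some $s'\ge s$. For $s\ge t+2$ this gives $X_{s,i}<-1$. For $s\le t-2$ it gives $X_{s,i}<6.5$, while $24\gamma_{s+1}\ge18$. Therefore
$$\pi_{s,i}>0\ \text{ and }\ |s-t|\ge2\quad\Longrightarrow\quad u_{s,i}>1.\tag{8}$$

The mass of $\pi$ on the stages $t-1,t,t+1$ is less than $n/4$. Otherwise, summing the entries of $g$ over these stages would give $\|g\|\ge n/(4\sqrt{3m})>n/(7\sqrt m)$. Some mass thus lies on other stages.

In Problem 1, (8) now contradicts (7), because $\omega=1$. In Problem 2, (7) and (8) show that mass at least $\frac34$ lies where $p_{s,i}>1/m$. There we also have $-g^x\ge\pi+p$ entrywise. Hence
$$\|g\|^2\ge4\sum_{s,i}\pi_{s,i}p_{s,i}\ge3/m,$$
again a contradiction.

Finally, let $c$ have $x_S=0$. If $\gamma_S<\frac34$ at $c^*$, apply the bound just proved to $2\rho_0(c-c^*)\in\partial\psi(c^*)$. Otherwise, $\alpha(t)\le|t|$ gives $\|c-c^*\|\ge\frac34a\sqrt m$, and so ${\rm res}(c)\ge3000\,n/\sqrt m$. □

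### 5.4. The Optimal Complexities

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $M,K\ge0$ and $L\ge\rho>0$, and whenever $4000\rho\delta\le\epsilon^2\le c_0\rho\Delta$, the deterministic complexities of Definition 1 satisfy (2).*

**Proof.** Theorem 1 gives the upper bounds. For the lower bounds, assume $\rho=\epsilon=1$, and rescale the test problems by (3), using $\rho_0$ and $\epsilon_0$. Function values are multiplied by $\rho_0/\epsilon_0^2=128000/(an)$.

Put $C=10^7$. By Lemmas 3–6, the rescaled problems have gap at most $CS$ and the following properties.

| Problem | Curvature $L$ | Nonsmoothness | Error $\delta$ | Calls needed |
|---|---|---|---|---|
| 1 | $n^2ab$ | $M=32\sqrt b$, $K=0$ | $C/a$ | $T_{\rm agg}\ge Snb/4$ |
| 2 | $1$ | one of $M,K$ is $64\sqrt b$, the other is $0$ | $0$ | $T_{\rm dis}\ge Sb/2$ |
| 3 | $J^2$ | $M=K=0$ | $0$ | $T_{\rm dis}\ge SJ/2$ |

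Take $c_0\le1/(2C)$ and $S=\lfloor\Delta/C\rfloor\ge2$.

Problem 3 with $J=\lfloor\sqrt L\rfloor$ gives $T_{\rm dis}=\Omega(\Delta\sqrt L)$. Problem 2 with $b=\lfloor\max\{M,K\}^2/4096\rfloor$ gives $T_{\rm dis}=\Omega(\Delta(K^2+M^2))$. If $b=0$, this second bound follows from the first. Both bounds also hold for $T_{\rm agg}$.

It remains to obtain the term $\Delta M\sqrt{L\delta}$ for $\delta>0$. Put $a=C/\delta$ and $b=\lfloor M^2/1024\rfloor$. If $b<4$, then $M\sqrt{L\delta}=O(\sqrt L)$. If $L<ab$, then $M\sqrt{L\delta}=O(M^2)$. In both cases the term is already covered.

Otherwise, use Problem 1 with $n=\lfloor\sqrt{L/(ab)}\rfloor$. It gives
$$T_{\rm agg}\ge\frac{Snb}4\ge\frac S8\sqrt{\frac{Lb}a}=\Omega\big(\Delta M\sqrt{L\delta}\big).\qquad\square$$

**Corollary 1.** *In the range of Theorem 2, the ratio $T_{\rm agg}/T_{\rm dis}$ is $O(1)$ if $L\delta\le M^2$, and it is always $O((L/\rho)^{1/4})$. The latter order is attained for $K=0$, $M=\epsilon(L/\rho)^{1/4}$ and $\delta=\epsilon^2/(4000\rho)$, where*
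$$T_{\rm dis}\asymp\frac{\rho\Delta}{\epsilon^2}\Big(\frac L\rho\Big)^{1/2},\qquad T_{\rm agg}\asymp\frac{\rho\Delta}{\epsilon^2}\Big(\frac L\rho\Big)^{3/4}.$$

**Proof.** For $\rho=\epsilon=1$, the ratio has the order of $1+M\sqrt{L\delta}/(\sqrt L+K^2+M^2)$. Now use $\sqrt L+M^2\ge2ML^{1/4}$. □

**Corollary 2.** *Let Assumption 1(a),(b) hold with $h$ convex, and let $\psi$ have a minimizer of norm at most $R$. Suppose $\delta/c_0\le\epsilon\le c_0LR^2$ for a sufficiently small absolute constant $c_0$. In unrestricted dimension, the deterministic complexities of finding $x$ with $\psi(x)\le\min\psi+\epsilon$ are*
$$T_{\rm dis}\asymp\sqrt{\frac{LR^2}\epsilon}+\frac{(K^2+M^2)R^2}{\epsilon^2},\qquad T_{\rm agg}\asymp T_{\rm dis}+\frac{M\sqrt{L\delta}\,R^2}{\epsilon^2}.$$

**Proof.** Lemmas 1 and 2 use only the convexity of $\phi$ and its upper estimate. Scale to $R=\frac12$ and $\epsilon=\frac1{16}$, and run one cycle with $\phi=h$. This gives the upper bounds.

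The lower bounds $\Omega(\sqrt{LR^2/\epsilon})$ for smooth convex functions and $\Omega(M^2R^2/\epsilon^2)$ for Lipschitz convex functions are classical [19]. Placing the Lipschitz function in $h$ gives the term in $K$.

For the last term, take Problem 1 with $S=1$, delete $W$, and fix $z_1=a$. Then $\psi=F+Q\ge0$ vanishes at $a\mathbf 1$. The proof of Lemma 5 gives a chain of length $m-2n+1\ge nb/2$ on which the last $n$ coordinates vanish. On this chain $\psi\ge na$.

With $R=a\sqrt m$ and $\epsilon=na/2$, the scale-invariant constants of this problem are
$$MR/\epsilon=8\sqrt b,\qquad LR^2/\epsilon=160\,n^2ab,\qquad\delta/\epsilon=16/a.$$
The proof of Lemma 3 applies equally to the objective gap. Choose $a$, then $b$, then $n$ from these relations, rounding $b$ and $n$ down. This gives $nb=\Omega(M\sqrt{L\delta}\,R^2/\epsilon^2)$. If $b<4$ or $n=0$, the term is dominated by the others, as in Theorem 2. □

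## 6. Conclusions

For problem (1), the worst-case value of the disaggregate strategy comes from inexactness. With exact data, the sum of the subgradients suffices up to a constant factor. With inexact data, summation couples the error in $f$ to the curvature of $h$, and the cost is governed by $M\sqrt{L\delta}$. Keeping the terms apart removes this cost.

The lower bounds apply to deterministic methods in sufficiently high dimension, and Algorithm 1 needs the constants of the problem. We make no claim about the complexity of the bundle method of [1]. It remains open whether randomization reduces the gap, and whether a noise management step can attain (2) without knowing $\delta$.
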